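# The exact uniqueness threshold for random replicators with Hebbian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless, fully connected replicator system of $N$ species with self-interaction $u>0$ and Hebbian couplings built from $P\sim\alpha N$ unbiased binary traits. We prove that the phase boundary $u^\star(\alpha)$ predicted by replica and generating functional calculations is the exact threshold for uniqueness of the stable state. For $u>u^\star$, with probability exponentially close to one, a single fixed point attracts all positive initial conditions, and its order parameters converge to the predicted values. This includes a range in which the fitness is not concave. For every $u<u^\star$ the probability of having several stable states stays bounded away from zero. For $\alpha<1/2$ the fraction of survivors jumps at the threshold. For small $\alpha$ and $\alpha/4<u<\alpha/2$ there are exponentially many stable states with high probability.

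## 1. Introduction

Replicator equations describe populations whose members reproduce according to their relative fitness [1]. Diederich and Opper [2] took the couplings to be random and found a transition between a regime with one stationary state and a regime in which initial conditions matter. For Hebbian couplings the statics were computed with replicas in [3]. Galla [4] obtained the same order parameters from a generating functional and described two ways in which ergodicity is lost. For the fully connected model the boundary found there can be written as
$$u^\star(\alpha)=\begin{cases}\alpha/2,&\alpha\le 1/2,\\ \sqrt{\alpha/2}-1/4,&\alpha\ge 1/2.\end{cases}\tag{1}$$
That calculation assumes convergence to a fixed point and absence of long-term memory, and locates the point where these assumptions become inconsistent.

The closest rigorous work concerns Lotka–Volterra systems. Akjouj, Hachem, Maïda and Najim [5] obtain the law of the equilibrium for Wigner and for co-operative Wishart couplings, including non-Gaussian ones. Sparse and elliptic couplings are treated in [6]. These results assume a definiteness condition on the whole interaction matrix, which makes uniqueness automatic and in general stops short of the predicted threshold.

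Beyond definiteness, fixed points have been counted by the Kac–Rice method, heuristically for ecosystems [7] and in studies of landscape trivialization [8, 9, 10]. The method needs continuous disorder. The universality theorem of [11], for instance, keeps a Gaussian component.

In this paper we show, for the fully connected model with binary traits, that (1) is sharp for every $\alpha>0$. Section 3 proves uniqueness, global convergence and the predicted order parameters for $u>u^\star$. Section 4 proves that uniqueness fails with non-vanishing probability for all $0<u<u^\star$. Section 5 treats the discontinuous transition and, for small $\alpha$, confirms the exponential multiplicity suggested in [4].

## 2. Model definitions

Let $A$ be the $P\times N$ matrix with entries $\xi_i^\mu/\sqrt N$, where the $\xi_i^\mu$ are independent uniform signs and $P/N\to\alpha>0$. Upper indices select rows and lower indices select columns. For vectors of any length put $\langle v,w\rangle=v\cdot w/N$ and $\|v\|^2=\langle v,v\rangle$. We write $|v|$ for the Euclidean norm and $v\approx w$ for $\|v-w\|\to0$. Matrices carry the operator norm, and $c,C$ are positive constants independent of $N$.

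The couplings of [4], with $J_{ii}=2u$, are
$$J=A^TA-\kappa,\qquad \kappa=P/N-2u .$$
We allow $u$ to depend on $N$ with a positive limit, and use $u,\kappa$ for the limits as well. The condition $u>u^\star$ reads $\kappa<\kappa_c:=(\sqrt\alpha-1/\sqrt2)_+^2$. On the simplex $\mathcal X=\{x\ge0:\langle x,\mathbf 1\rangle=1\}$ the dynamics is
$$\dot x_i=-x_is_i(x),\qquad s(x)=Jx-H(x)\mathbf 1,\qquad H(x)=\langle x,Jx\rangle .$$

An *equilibrium* is a state with $s(x)\ge0$, that is, a fixed point which no species can invade. A *stable state* is a local minimum of $H$ on $\mathcal X$, and a *ground state* is a global minimum. Stable states are equilibria. The identity
$$\frac{d}{dt}\,\frac1N\sum_i y_i\log\frac{y_i}{x_i}=-\frac14\big[H(2x-y)-H(y)\big]\tag{2}$$
shows that a stable state $y$ is Lyapunov stable, and asymptotically stable if the minimum is strict. Since $J$ is symmetric, every trajectory converges [12]. If all $x_i(0)>0$ the limit is an equilibrium, because $s_i<0$ at the limit would make $x_i$ grow exponentially.

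We use standard concentration inequalities [13] and the singular value bounds for sub-Gaussian matrices in [14, ch. 4]. With a union bound they give the following. For each $\varepsilon>0$ there is $\delta>0$ such that, with probability at least $1-e^{-cN}$, all sets with $|I|,|R|\le\delta N$ satisfy
$$\|A\|\le C,\qquad \|A_I^TA_I-\alpha\|+\|A^R(A^R)^T-1\|+\|A^R_I\|+\|A^R\mathbf 1\|\le\varepsilon .\tag{3}$$
At most $\delta N$ coordinates of $x\in\mathcal X$ exceed $1/\delta$, and the others have squared norm at most $1/\delta$. Hence (3) gives $H(x)\ge u\|x\|^2-C$. At an equilibrium $H(x)\le\langle\mathbf 1,Jx\rangle\le C\|x\|$. So $\|x\|$, $\|s\|$ and $|H|$ are bounded at all equilibria.

A sequence of events, indexed by infinitely many $N$, is *thick* if its probabilities are $e^{-o(N)}$. By pigeonhole and diagonal arguments, a thick event can be shrunk along a subsequence, remaining thick, so that:

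- a given quantity with values in a compact metric space converges uniformly on it;
- a given quantity with $e^{o(N)}$ possible values is deterministic;
- an estimate that fails with exponentially small probability at each fixed tolerance, such as (3), holds with tolerance $o(1)$.

We make these reductions without further comment.

## 3. Analysis of the ergodic phase

### 3.1. Order parameters

Let $g$ be a standard Gaussian, $f_0(\Delta)=\mathbb P(g<\Delta)$, and $f_n(\Delta)=\mathbb E(\Delta-g)_+^n$ for $n=1,2$. Note that $f_2=f_0+\Delta f_1$. Put $g_1=\sqrt{f_2}$ and $g_2=f_0/\sqrt{f_2}$, and consider
$$\kappa=(\sqrt\alpha-g_1)(\sqrt\alpha-g_2),\qquad \Delta>0,\quad g_2<\sqrt\alpha .\tag{4}$$
We have $g_1(0)=g_2(0)=1/\sqrt2$, $g_1'=f_1f_2^{-1/2}$ and $g_2'=-\Delta(f_0f_2-f_1^2)f_2^{-3/2}$. For $\Delta>0$ it follows that $0<-g_2'<g_1'$, since $\Delta f_0<f_1$. The right-hand side of (4) therefore decreases strictly from $\kappa_c$ to $-\infty$. For $u>u^\star$ there is a unique solution $\Delta$, and we set
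$$\phi=f_0,\qquad q=f_2/f_1^2,\qquad b=\sqrt{\alpha f_2}-f_0,\qquad \sigma=b/f_1,\qquad\lambda=\sigma\Delta .\tag{5}$$
With $\chi=-\phi/b$ these solve the stationary equations of [4] at full connectivity. Note that $\lambda\to0$ as $u\downarrow u^\star$.

**Theorem 1.** *Let $\alpha>0$ and $u>u^\star(\alpha)$. For large $N$, with probability at least $1-e^{-cN}$, there is exactly one equilibrium $x^\star$, and every trajectory with all $x_i(0)>0$ converges to it.*

*In probability, the empirical law of the $x_i^\star$ converges in the Wasserstein distance $W_2$ to the law of $(\Delta-g)_+/f_1$. The fraction of survivors, $\|x^\star\|^2$, $H(x^\star)$ and $\|Ax^\star\|$ converge to $\phi$, $q$, $\lambda$ and $\sigma$.*

The matrix $J$ has extensively many negative eigenvalues once $\kappa>(\sqrt\alpha-1)_+^2$. For every $\alpha>1/2$ the theorem thus covers an interval of non-convex problems.

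### 3.2. From binary to Gaussian traits

A family of vectors is *spread* if its norms are bounded and $\|v_I\|\to0$ uniformly whenever $|I|=o(N)$. Equivalently, truncating the coordinates at a large constant changes the vectors uniformly little.

On a thick event, a vector of bounded norm can be made spread outside a deterministic set of $o(N)$ coordinates. To do so, make $\|v1_{|v_i|>j}\|$ converge for every integer $j$, and remove the coordinates above a slowly diverging $j_N$.

Gaussian matrices below have independent $\mathcal N(0,1/N)$ entries. We use the Lindeberg method in the form of [15]. The separate treatment of large coordinates has a precedent in [16].

**Lemma 1.** *Let $B$ be a submatrix of $A$ with $P-o(N)$ rows and $N-o(N)$ columns. Let $\mathcal Y$ be a deterministic family of tuples of spread vectors. Suppose that on a thick event some tuple in $\mathcal Y$ satisfies*
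$$Bx\approx y_1,\qquad Bv\approx y_2,\qquad B^Tm\approx y_3 .$$
*Then the same is true for a Gaussian matrix $B'$.*

*Proof.* Let $\ell_B$ be the sum of $\sqrt{1+e^2}-1$ over all coordinates $e$ of the three residuals. Truncate and round the tuples to accuracy $\varepsilon$. This leaves at most $e^{C_\varepsilon N}$ tuples with bounded coordinates, and changes $\ell_B$ by at most $C\varepsilon N$ when $\|B\|\le C$.

For a large constant $\beta$, the function $F(B)=-\beta^{-1}\log\sum e^{-\beta\ell_B}$ is within $\varepsilon N$ of the minimum over these tuples. Its first three derivatives in each entry are $O_\varepsilon(1)$. Replacing the entries one by one gives $\mathbb EF(B)-\mathbb EF(B')=O_\varepsilon(\sqrt N)$. In both ensembles, deviations of $F$ by $\varepsilon N$ are exponentially unlikely. Thickness therefore forces $\mathbb EF(B)\le C\varepsilon N$. Letting $\varepsilon\to0$ slowly, we find that with high probability some tuple has $\ell_{B'}=o(N)$.

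The residual coordinates of modulus above one lie in $o(N)$ rows and columns, and the others have norm $o(1)$. Make these rows and columns deterministic and set their entries to zero. By spreadness the three relations now hold in norm, on a thick event depending only on the remaining entries. Refill the zeros with independent Gaussians. By spreadness again, this changes the three products by vectors of expected squared norm $o(1)$. ∎

**Lemma 2.** *Let $x=x(A)$ and $v=v(A)$ have bounded norm on a thick event $\mathcal E$. There are a Gaussian $(P-o(N))\times N$ matrix $G$ and a deterministic vector $p$, with $\|p\|\le C$ and $\langle p,\mathbf 1\rangle\to0$, such that on a thick event for $G$ some $A\in\mathcal E$ satisfies*
$$G^TGx\approx A^TAx-p,\qquad \langle p,x\rangle=\|p\|^2+o(1),\qquad \|Gv\|\le\|Av\|+o(1).$$
*If $v=0$ and $Ax$ is spread, one can take $p=0$.*

*Proof.* Put $m=Ax$, $n=Av$ and $w=A^Tm$. Choose deterministic sets $R,I$ of size $o(N)$ such that $m,n$ are spread outside $R$ and $x,v,w$ are spread outside $I$. In the last case of the lemma take $R=\emptyset$.

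Using a net, fix a deterministic $\hat m\approx m_R$. Condition on values of the rows $R$ and columns $I$ that keep the event thick, and put $p=(A^R)^T\hat m$. By (3), $p$ is spread, $\langle p,\mathbf 1\rangle\to0$, and both $\|p\|^2$ and $\langle p,x\rangle$ equal $\|m_R\|^2+o(1)$.

Write $D=A^{R^c}_I$ and $B=A^{R^c}_{I^c}$. Then $D^Tm_{R^c}\approx(w-p)_I$, and
$$Bx_{I^c}=m_{R^c}-Dx_I,\qquad Bv_{I^c}=n_{R^c}-Dv_I,\qquad B^Tm_{R^c}\approx(w-p)_{I^c}.$$
By (3), $Dx_I$ and $Dv_I$ are spread. Lemma 1 thus gives the claim with the matrix $[D,B']$ in place of $G$.

Finally let $G_I$ be an independent Gaussian block. With high probability both $D$ and $G_I$ are within $o(1)$ of $\sqrt\alpha$ times an isometry. Hence $\|OD-G_I\|\to0$ for an orthogonal matrix $O=O(G_I)$. The matrix $G=[G_I,OB']$ is Gaussian and has the required properties. ∎

### 3.3. Counting approximate fixed points

Lemma 2 produces only approximate solutions. Huang and Sellke [9] showed, for spherical spin glasses, that Kac–Rice estimates can control approximate critical points. Here we use a direct volume comparison.

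In this subsection $\phi,q,b,\sigma$ are free parameters. Let $\nu_\phi$ be the Marchenko–Pastur limit law of $G_S^TG_S$ for $|S|\sim\phi N$. Define
$$L=\phi\int\log|y-\kappa|\,d\nu_\phi(y),$$
$$\Sigma(t,b)=L+\frac\alpha2\Big(1+\log\frac t\alpha\Big)-\phi\log b-(b+\kappa)+\frac{(b+\kappa)^2}{2t}.$$

**Lemma 3.** *Let $h$ be deterministic with $\|h\|\le C$. Let $\Omega$ be a finite deterministic family of pairs $(x,s)$ of bounded norm, with $x\in\mathcal X$, $s\ge0$ and $x\cdot s=0$. Put $S=\{i:s_i=0\}$, and assume that uniformly on $\Omega$*
$$|S|/N\to\phi,\qquad\|x\|^2\to q,\qquad\kappa+\langle h,x\rangle/q\to t>0 .$$
*Suppose that on a thick event some pair satisfies $G^TGx\approx\kappa x+h+s$. Let $b>0$, $\sigma^2=tq$, and let $Z$ have independent coordinates $\mathcal N(h_i,\sigma^2)$. Then an $o(1)$-neighbourhood $U$ of $\{bx-s:(x,s)\in\Omega\}$ satisfies*
$$\Sigma(t,b)+\liminf N^{-1}\log\mathbb P(Z\in U)\ge0 .$$

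*Proof.* Put $\tilde J=G^TG-\kappa$, with principal submatrices $\tilde J_S$. For fixed $\eta>0$, the function $\log\det(\tilde J_S^2+\eta^2)$ of $G$ is $C_\eta\sqrt N$-Lipschitz in Frobenius norm. Deviations of order $N$ thus have probability $e^{-cN^2}$. Letting $\eta\to0$ slowly, we may assume for all relevant $S$ that
$$\det(\tilde J_S^2+\eta^2)^{1/2}\le e^{NL+o(N)}.$$
If $L=-\infty$, any real number can be used in its place. Let $\varepsilon\to0$ bound the error in the hypothesis, and choose $\varepsilon\ll\rho\ll\eta$.

For $z\in\mathbb R^N$ put $x=z_S/b$ and $s=-z_{S^c}$, extended by zero, and $F_S(z)=\tilde Jx-s-h$. The linear part of $F_S$ is block triangular, with diagonal blocks $\tilde J_S/b$ and the identity. Replacing $\tilde J_S$ by $(\tilde J_S^2+\eta^2)^{1/2}$ can only increase the norm of an image, and gives a matrix with inverse of norm at most $C/\eta$.

An approximate solution is therefore the centre of an ellipsoid on which $\|F_S\|\le\rho+\varepsilon$. This ellipsoid has radius at most $r=C\rho/\eta\to0$ and volume at least $b^{|S|}e^{-NL-o(N)}V_\rho$, where $V_\rho$ is the volume of a ball of radius $\rho$. Let $U_S$ be the $r$-neighbourhood of the points $bx-s$ with given $S$, and $U=\bigcup U_S$. Taking expectations,
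$$b^{\phi N}e^{-NL-o(N)}V_\rho\le\sum_S\int_{U_S}\mathbb P\big(\|F_S(z)\|\le\rho+\varepsilon\big)\,dz .\tag{6}$$

The vector $G^TGx$ equals $t'x$, with $Nt'$ chi-squared, plus a centred Gaussian vector in $x^\perp$ of variance $t'\|x\|^2$ in each direction. Let $\varphi$ be the density of $Z-h$. At $w\approx\kappa x+h+s$ the density of $G^TGx$ is therefore
$$\varphi(w)\exp\big[\tfrac{N\alpha}2(1+\log(t/\alpha))+o(N)\big].$$
Since $z-h\approx(b+\kappa)x-w$ and $\langle x,w\rangle\to\sigma^2$,
$$\varphi(w)=\varphi(z-h)\exp\big[N(b+\kappa)^2/2t-N(b+\kappa)+o(N)\big].$$
Also $V_{\rho+\varepsilon}=e^{o(N)}V_\rho$. So (6) gives $e^{-o(N)}\le e^{N\Sigma(t,b)}\,\mathbb E\,n(Z)$, where $n(z)=\#\{S:z\in U_S\}$.

If $z\in U_S$, the sum of $z_i^2$ over $S\triangle\{i:z_i>0\}$ is at most $r^2N$. Hence $n(z)\le e^{rN}\prod_i(1+e^{-z_i^2/r})$, and $\mathbb E\,n(Z)^j\le e^{o(N)}$ for every fixed $j$. Hölder's inequality, with $j\to\infty$, finishes the proof. ∎

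For $b>\max(0,-\kappa)$ put
$$\tau(b)=\frac{b(b+\kappa)}{b+\phi},\qquad Q(b)=\frac{(b+\kappa)(b+\phi)}b,\qquad\Sigma_0(b)=\Sigma(\tau(b),b).$$
The function $\tau$ increases from $0$ to $\infty$, and $\tau(b)>\kappa$ exactly when $b^2>\kappa\phi$.

**Lemma 4.** *(i) If $\tau(b)>\kappa$ and $\Sigma_0(b)\ge0$, then $\Sigma_0(b)=0$ and $Q(b)=\alpha$. Moreover $\kappa$ lies strictly below the support of $\nu_\phi$, and $\int(y-\kappa)^{-1}d\nu_\phi=1/b$.*

*(ii) If $Q(b)=\alpha$ then $\Sigma_0(b)\le0$, with strict inequality if $\tau(b)<\kappa$.*

*Proof.* Since $\partial_b\Sigma=0$ at $t=\tau(b)$, we have $\Sigma_0'=(\alpha-Q)\tau'/2\tau$.

Suppose first that $\kappa<(\sqrt\alpha-\sqrt\phi)_+^2$, the lower end of the support. The Marchenko–Pastur equation states that $\int(y-\kappa)^{-1}d\nu_\phi=1/b_+$, where $b_+$ is the larger root of $Q=\alpha$. Integrating in $\kappa$ and matching at $-\infty$ gives
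$$L=\phi\log b_++\alpha\log\frac{\alpha}{b_++\kappa}+b_++\kappa-\alpha ,$$
that is, $\Sigma_0(b_+)=0$. Now $Q>\alpha$ beyond $b_+$, and $Q<\alpha$ between $b_+$ and the smaller root or the end of the domain. The product of the roots is $\kappa\phi$. Both claims follow.

Otherwise $\kappa\ge0$, and $Q>\alpha$ except possibly at $\sqrt{\kappa\phi}$. So $\Sigma_0$ is strictly decreasing. For $\kappa>0$, the Euler–Lagrange inequality for the Marchenko–Pastur equilibrium measure [17, §5.5] reads
$$2L\le\phi\log(\kappa\phi)+\alpha\log(\alpha/\kappa)+\kappa-\alpha-\phi .$$
(For $\phi>\alpha$ apply it to $G_SG_S^T$.) This says that $\Sigma_0(\sqrt{\kappa\phi})\le0$. For $\kappa=0$, either $\phi>\alpha$ and $L=-\infty$, or $\phi=\alpha$ and $\Sigma_0\le0$ by continuity from $\phi<\alpha$. Thus (ii) holds and the hypothesis of (i) cannot occur. ∎

### 3.4. Stationary state

We now prove Theorem 1. Consider a thick event carrying an equilibrium $x$, with $s=s(x)$ and $S=\{i:s_i=0\}$. Let $\phi,q,\lambda$ be the limits of $|S|/N$, $\|x\|^2$ and $H(x)$. Lemma 2 gives $G^TGx\approx\kappa x+h+s$ with $h=\lambda\mathbf 1-p$. Define $t$ as in Lemma 3, so that $\|Gx\|^2\to tq$.

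Gordon's inequality [18], applied to the positive orthant, gives
$$\min_{x\ge0,\ \|x\|=1}\|Gx\|\ge\sqrt\alpha-1/\sqrt2-\varepsilon$$
outside an exponentially unlikely event. Hence $t\ge\kappa_c>\kappa$. If $t=0$, then $\kappa<0$ and $x\approx h_+/|\kappa|$. Then $G$ would nearly annihilate a deterministic vector of norm at least $1-o(1)$, which is exponentially unlikely. So $t>0$.

Choose $b$ with $\tau(b)=t$. Lemmas 3 and 4(i) show that $Q(b)=\alpha$ and that $\{Z\in U\}$ is thick. Put $\psi(y)=\mathbb E(y+\sigma g)_+$, an increasing function. By Gaussian concentration, on $\{Z\in U\}$ we may assume
$$b\|p\|^2+o(1)=\langle p,Z_+\rangle=\langle p,\psi(\lambda-p)\rangle+o(1)\le\psi(\lambda)\langle p,\mathbf 1\rangle+o(1).$$
Thus $p\approx0$ and $\lambda=(t-\kappa)q>0$.

By concentration again, the empirical law of $Z$ tends to $\mathcal N(\lambda,\sigma^2)$ in $W_2$. The same then holds for $bx-s$, for some of the given equilibria. With $\Delta=\lambda/\sigma$ this gives
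$$\phi=f_0,\qquad b=\sigma f_1,\qquad b^2q=\sigma^2f_2 .$$
Together with $t=\tau(b)$ and $Q(b)=\alpha$, these are (4) and (5).

Apply this argument to the event that some equilibrium misses the values (5), or the Gaussian law of $bx-s$, by a fixed amount. That event cannot be thick. Hence all equilibria have the limits stated in Theorem 1.

### 3.5. Stability and uniqueness

We claim that, with probability at least $1-e^{-cN}$, every equilibrium has $J_S\succeq c$. This is clear for $\kappa<0$, so let $\kappa\ge0$.

If the claim fails, a thick event carries an equilibrium and a vector $v$ supported on $S$ with $\|v\|=1$ and $\langle v,Jv\rangle\le o(1)$. Include $v$ in Lemma 2 and repeat Section 3.4. Since $\Sigma=0$, (6) gives a contradiction if we prove the following: conditionally on $G^TGx=w$, for $x,w$ as in that proof, $\tilde J_S\succeq c$ fails with probability at most $e^{-cN}$.

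Under this conditioning $G^TG=ww^T/(w\cdot x)+W$, where $W$ is a Wishart matrix on $x^\perp$ with one degree of freedom less. Lemma 4(i), the smallest singular value bound and rotational invariance give, for all $v'\in\mathbb R^S\cap x^\perp$,
$$\langle v',(W-\kappa)v'\rangle\ge c\|v'\|^2,\qquad\langle\mathbf 1,v'\rangle^2\le(\phi/b+\varepsilon)\langle v',(W-\kappa)v'\rangle ,$$
outside an exponentially unlikely event. Since $b=\sigma f_1>\lambda\phi$, we can take $\phi/b+\varepsilon=1/\lambda$.

Write a unit vector in $\mathbb R^S$ as $v=\theta x+v'$, and put $Y=\langle w,v\rangle^2/\sigma^2+\langle v',(W-\kappa)v'\rangle$. Up to $o(1)$,
$$\langle v,\tilde Jv\rangle=Y-\kappa q\theta^2,\qquad\theta\sigma^2=\langle w,v\rangle-\lambda\langle\mathbf 1,v'\rangle .$$
Cauchy–Schwarz gives $\theta^2\sigma^4\le(\sigma^2+\lambda)Y+o(1)$. Since $Y$ controls both $\theta$ and $v'$, we have $Y\ge c$. Using $\kappa q=\sigma^2-\lambda$, we obtain $\langle v,\tilde Jv\rangle\ge\lambda^2Y/\sigma^4-o(1)$. This proves the claim.

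An equilibrium with $J_S\succ0$ is a strict local minimum, because $s>0$ outside $S$. By (2), its basin in the interior of $\mathcal X$ is open and non-empty. These basins partition the interior, which is connected. So there is exactly one equilibrium, and Theorem 1 is proved. ∎

## 4. Breakdown of uniqueness

**Theorem 2.** *Let $\alpha>0$ and $0<u<u^\star(\alpha)$. Then*
$$\liminf_{N\to\infty}\mathbb P(\text{there are at least two stable states})>0 .$$

By (2), two stable states give two open sets of initial conditions whose trajectories stay apart forever.

Suppose, to the contrary, that along a subsequence the stable state is unique with probability tending to one. We show that the ground state then obeys the equations of the cavity method [19], and that Lemma 3 forbids this. The first step is inspired by the sampling lemma of [20], which compares the elements defining an optimum with those violating it.

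Break ties between ground states lexicographically, using an independent uniform ordering of the species. Let $x$ be the ground state, and put $m=Ax$, $\lambda=H(x)$ and $\sigma=\|m\|$. We need three facts. They also hold for communities of $N-o(N)$ species, which are rescaled instances of the model.

(a) With high probability $\lambda\le-c$. To see this, evaluate $H$ at the equilibrium of Theorem 1 for a self-interaction just above $u^\star$.

(b) Let $y$ minimize $NH(y)-(A^\mu\cdot y)^2$, which does not involve row $\mu$. Comparing the two minimizations gives $|m_\mu|\le|A^\mu\cdot y|$, so $\mathbb Em_\mu^4\le C$. In particular $\max|m_\mu|=o(\sqrt N)$ in probability. The fields $A_j\cdot m$ that ground states exert on a new species $j$ thus obey the conditional central limit theorem.

(c) A ground state of a sub-community is stable in the full community if $s_j>0$ for all other species $j$. Indeed, near that state, moving their mass to a surviving species lowers $H$.

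### 4.1. Robustness of the ground state

Call a vector or scalar *robust* if resampling any one row or column of $A$ changes it by $o(1)$ in probability, vectors being measured in $\|\cdot\|$. A superscript $(i)$ refers to the ground state without species $i$. Put $\zeta_i=A_i\cdot m^{(i)}$.

**Lemma 5.** *After $N$ is replaced by a suitable $N-o(N)$, the quantities $m$ and $\lambda$ are robust, and $\mathbb P(\zeta_i>\lambda^{(i)},\,x\ne x^{(i)})\to0$.*

*Proof.* Fix $k$ and work with the first $N-k$ species. Suppose that $\zeta_i>\lambda^{(i)}$ and $x\ne x^{(i)}$. By (a) and (b), with conditional probability bounded below, the remaining $k$ species have $s_j>0$ at both states. Both are then stable by (c). This proves the last claim for each fixed $k$.

Now resample a row or a column, and mark the new quantities by primes. There is a state $\tilde x$ for which $N(H(\tilde x)-\lambda)$ and $|A\tilde x-m'|$ are tight, uniformly in $k$:

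- For row $\mu$, take $\tilde x=x'$. The excess in $NH$ is at most $(A^\mu\cdot x')^2+(A'^\mu\cdot x)^2$.
- For column $j$, move the mass $x'_j$ to another survivor of $x'$. The gradient is constant on the support. Making the same move for $x$ shows that the excess is at most $C(x_j^2+x_j'^2)$.

These comparisons also show that $\lambda$ is robust.

Suppose that $\|m-m'\|\ge\delta$. By symmetry we may assume $\|m'\|\ge\|m\|$, losing a factor two in probability. Then $\langle m,m'\rangle/\|m'\|^2\le1-c\delta^2$. Since $\lambda\le-c$, Gaussian regression shows that, with probability bounded below, a new species satisfies
$$A_j\cdot m>\lambda,\qquad A_j\cdot A\tilde x<\lambda-\delta',$$
where $\delta'>0$ does not depend on $k$.

If all $k$ remaining species do so, $x$ is stable by (c). Give each of them abundance $\delta'/2u$ and rescale $\tilde x$ to keep the total mass. This lowers $NH(\tilde x)$ by at least $k\delta'^2/2u-o(1)$. If the excess is below $k\delta'^2/4u$, then $x$ is not a ground state of the full community, so there are two stable states. Hence $\limsup_N\mathbb P(\|m-m'\|\ge\delta)\to0$ as $k\to\infty$. Now let $k$ diverge slowly with $N$. ∎

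We draw three consequences.

First, a resampled column has $\zeta_i\ge0$ with conditional probability at least $1/2$. Lemma 5 and (a) then give $m^{(i)}\approx m$. Conditioning on the other columns shows that $\zeta$ is robust.

Second, $s_i>0$ implies $x=x^{(i)}$, so $s_i\le(\zeta_i-\lambda^{(i)})_+$ always. By Lemma 5 equality holds with high probability. Since $\mathbb E\zeta_i^4\le C$,
$$s\approx(\zeta-\lambda)_+ .\tag{7}$$
The vector $A^Tm=\kappa x+\lambda\mathbf 1+s$ is robust because $m$ is. As $\kappa>0$, it follows that $x$ is robust.

Third, at least a fraction $\|x\|^{-2}$ of the species survive, and almost all of these have $\zeta_i\le-c$. By Chebyshev's inequality, $1/\sigma$ is tight.

### 4.2. Response to one trait or one species

Write $\mathbb E^\mu$ and $\mathbb E_i$ for averages over row $\mu$ and column $i$. By robustness there is $\delta_N\to0$ such that, with high probability, $x$ lies in
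$$\mathcal B=\{y\in\mathcal X:\|y-\mathbb E^\mu x\|\le\delta_N\}.$$
Let $x^\mu$ minimize $E(y)=NH(y)-(A^\mu\cdot y)^2$ over $\mathcal B$. It does not depend on row $\mu$. Put $\omega_\mu=A^\mu\cdot x^\mu$.

**Lemma 6.** *For each $\varepsilon>0$ there are functions $F_\mu$ independent of row $\mu$ and $F_i$ independent of column $i$, bounded by $C_\varepsilon$ together with their first two derivatives, such that for large $N$*
$$\mathbb E\,(m_\mu-F_\mu(\omega_\mu))^2\le\varepsilon,\qquad\mathbb P(|x_i-F_i(\zeta_i)|>\varepsilon)\le\varepsilon .$$

*Proof.* Put $\pi(y)=A^\mu\cdot(y-x^\mu)$ and
$$\Psi(\theta)=\min_{\mathcal B}\,[E+\pi^2+2\theta\pi].$$
This is concave, and $|\pi|\le2|\theta|$ at a minimizer $y$. Flipping $\xi^\mu_j$ raises $\Psi$ by at most $C_\theta|y_j-x^\mu_j|/\sqrt N$. The one-sided Efron–Stein inequality bounds the conditional variance of $\Psi(\theta)$ by $C_\theta\delta_N^2$. So $\Psi-\mathbb E^\mu\Psi\to0$ locally uniformly, in probability.

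At $\theta=\omega_\mu$ the ground state is a minimizer, with high probability. Thus $2(m_\mu-\omega_\mu)$ lies, up to $o(1)$, between the left and right difference quotients of $\mathbb E^\mu\Psi$ at $\omega_\mu$, for any fixed step $\eta$.

The vector $x^\mu$ has at least $cN$ coordinates above $1/2$. By the Littlewood–Offord inequality, $\omega_\mu$ falls in any interval of length $\eta$ with conditional probability at most $C\eta+o(1)$. By concavity, the expected gap between the two quotients on $\{|\omega_\mu|\le K\}$ is then $O_K(\eta)$. Smoothing and truncating one quotient approximates $m_\mu$ in probability, and (b) upgrades this to mean square.

For species $i$, put $w(y)=Ay-y_iA_i-m^{(i)}$. Then $NH(y)=E(y)+2y_iA_i\cdot w(y)+2y_i\zeta_i$, where now $E$ and $w$ do not involve column $i$. Repeat the argument with
$$\Psi(\theta)=\min\{E+2y_iA_i\cdot w+2\theta y_i:\ y\in\mathcal X,\ y_i\le K,\ \|w\|\le\delta_N\}.$$
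The ground state is admissible with probability at least $1-1/K-o(1)$. Anti-concentration of $\zeta_i$ follows from (b) and the tightness of $1/\sigma$. ∎

### 4.3. The cavity equations

Define, with $\tanh$ acting on coordinates,
$$a=\langle\mathbf 1,A^Tm-\zeta\rangle,\qquad e=A^Tm-\zeta-ax,\qquad v=\tanh e-\langle\tanh e,x\rangle\mathbf 1 .$$
The vector $v$ is robust, has coordinates bounded by 2, and is orthogonal to $x$. We claim that
$$\mathbb E\langle m,Av\rangle=\frac1N\sum_i\mathbb E[v_i\,A_i\cdot\mathbb E_im]+\frac1N\sum_\mu\mathbb E[m_\mu\,A^\mu\cdot\mathbb E^\mu v]+o(1).\tag{8}$$

By (7), Lemma 6 and robustness, $v_i$ is close in mean square to a Lipschitz function of $\zeta_i$ that is otherwise independent of column $i$. Such a function has bounded total influence in that column. So truncating the Fourier–Walsh expansion of $v_i$ at a large degree $d$ in column $i$ changes it little. The same holds for $m_\mu$ and row $\mu$.

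The truncations commute with conditional expectations, so they preserve robustness. They change all three terms of (8) little, by independence on the right and by $\|A\|\le C$ on the left. The event $\|A\|>C$ is negligible, since all vectors are polynomially bounded. It therefore suffices to prove (8) for the truncated vectors.

Put $X=m_\mu-\mathbb E_im_\mu$ and $Y=v_i-\mathbb E^\mu v_i$. The error in (8) is exactly $N^{-1}\sum_{\mu,i}\mathbb E[A_{\mu i}XY]$. Let a bar denote the average, and $D$ the difference quotient, over the two values of $A_{\mu i}$. Then
$$\mathbb E[A_{\mu i}XY]=N^{-1}\,\mathbb E[\bar X\,Dv_i+\bar Y\,Dm_\mu].$$
Robustness gives $\sum_{\mu,i}\mathbb E(X^2+Y^2)=o(N^2)$. The degree bound gives $\sum_{\mu,i}\mathbb E[(Dv_i)^2+(Dm_\mu)^2]\le CdN^2$. Now (8) follows from Cauchy–Schwarz.

The first sum in (8) is $\mathbb E\langle v,\zeta\rangle+o(1)$. The second tends to zero by Lemma 6, because Taylor expansion gives
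$$\mathbb E^\mu[F_\mu(\omega_\mu)\,A^\mu\cdot\mathbb E^\mu v]=\langle\mathbb E^\mu v,x^\mu\rangle\,\mathbb E^\mu F'_\mu(\omega_\mu)+O_\varepsilon(N^{-1/2}\|x^\mu\|^2),$$
and $\langle\mathbb E^\mu v,x^\mu\rangle\to0$. Hence $\mathbb E\langle\tanh e,e\rangle=\mathbb E\langle v,A^Tm-\zeta\rangle\to0$. With $b=a-\kappa$, this means that in probability
$$\frac1N\sum_i|bx_i-s_i-\lambda+\zeta_i|\to0 .\tag{9}$$

Next put $\gamma_i=A_i\cdot(A\mathbf 1-A_i)$, which defines a robust vector. The empirical law of $(\zeta_i,\gamma_i)$ approaches the centred Gaussian law whose covariance is the Gram matrix of $m$ and $A\mathbf 1$. To see this, take a Lipschitz function $\psi$ with Gaussian mean $\bar\psi$, and let $\Gamma$ be its empirical mean minus $\bar\psi$. By exchangeability,
$$\mathbb E\Gamma^2=\mathbb E[\Gamma(\psi(\zeta_1,\gamma_1)-\bar\psi)].$$
Both $\Gamma$ and $\bar\psi$ are robust, so they may be averaged over column 1. The conditional central limit theorem then gives $\mathbb E\Gamma^2\to0$.

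Write $\Delta=\lambda/\sigma$ and $\phi=f_0(\Delta)$. By (7) and (9), $bx$ is close to $(\lambda-\zeta)_+$ in mean absolute value, so $b=\sigma f_1+o(1)$. The $\gamma_i$ have bounded fourth moments. Gaussian integration by parts therefore gives, up to $o(1)$,
$$a=\langle m,A\mathbf 1\rangle=\alpha+\langle x,\gamma\rangle=\alpha-a\phi/b .$$
This is the equation $Q(b)=\alpha$.

### 4.4. Absence of a cavity solution

Pass to a thick event on which $m$ is spread, the relations above hold, and $\lambda$, $\sigma>0$, $b>0$ and $q=\|x\|^2$ converge. Since $\sigma^2=\kappa q+\lambda$ and $\lambda<0$, we have $t=\sigma^2/q<\kappa$.

Equation (9) leaves open that $o(N)$ species carry a part $\eta=q-\sigma^2f_2/b^2\ge0$ of the squared norm. Apply Lemma 2 with $p=0$, and then Lemma 3. The event $Z\in U$ requires squared norm $b^2\eta-o(1)$ on some set of $o(N)$ coordinates. Hence
$$\Sigma(t,b)\ge b^2\eta/2\sigma^2 .$$

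From $f_2=f_0+\Delta f_1$ we get $b^2\eta=q[ab-t(b+\phi)]$. Also $\tau(b)=a^2/\alpha$. So $z=t/\tau(b)=1-b\eta/(aq)$ lies in $[\kappa/a,1]$, and
$$0\le\Sigma(t,b)-\frac{b^2\eta}{2\sigma^2}=\Sigma_0(b)+\frac\alpha2\Big[\log z+\frac\kappa a\,\frac{1-z}z\Big]\le\Sigma_0(b)+\frac\alpha2[\log z+1-z].$$
By Lemma 4(ii), $\Sigma_0(b)\le0$, so $z=1$ and $\Sigma_0(b)=0$. But then $\tau(b)=t<\kappa$, and the same lemma gives $\Sigma_0(b)<0$. This contradiction proves Theorem 2. ∎

## 5. The discontinuous transition

**Theorem 3.** *The following hold for large $N$ with probability at least $1-e^{-cN}$.*

*(i) For fixed $0<u<u^\star$ and $\varepsilon>0$, every stable state has a fraction of survivors at most $(\sqrt\alpha-\sqrt\kappa)^2+\varepsilon$.*

*(ii) If $\alpha$ is below an absolute constant $\alpha_0>0$ and $\alpha/4<u<\alpha/2$, there are at least $e^{cN}$ stable states at mutual distance $\|x-x'\|\ge1$.*

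For $\alpha<1/2$, the fraction of survivors thus drops from above $1/2$ to below $\alpha$ as $u$ decreases through $u^\star$.

*Proof of (i).* At a stable state, $J$ restricted to the support has at most one negative eigenvalue. Let $|S|/N$ exceed $(\sqrt\alpha-\sqrt\kappa)^2$ by a small constant, and let $\varsigma_j$ be the singular values of $A_S$. By the Marchenko–Pastur law, $\sum_j(\sqrt\kappa-\varsigma_j)_+$ has mean at least $cN$.

This sum is the difference of $\sum\max(\varsigma_j,\sqrt\kappa)$ and $\sum\varsigma_j$, both convex 1-Lipschitz functions of the signs. By Talagrand's inequality it exceeds $cN/2$ with probability $1-e^{-c'N^2}$, hence for all such $S$ at once. So no such $S$ lies in the support of a stable state. ∎

*Proof of (ii).* We look for small communities in which every trait is nearly balanced. Let $\Xi=\sqrt NA$ and $T=\Xi/\sqrt P$. Fix a large absolute constant $\beta$, and then take $\alpha$ small. Put
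$$\Lambda=\log(1/\alpha),\quad n=P/\Lambda,\quad j=\lfloor c_0n\rfloor,\quad k=\lceil C_1\beta n\rceil,\quad K=\lfloor N/k\rfloor\ge1/\alpha ,$$
with absolute constants $c_0$ small and $C_1$ large.

Form $k$ disjoint groups of $K$ species, and let $S$ range over the sets with one species from each group. Call $S$ *good* if:

- $|T\mathbf 1_S|^2\le Cn/\beta$ and $|\Xi\mathbf 1_S|_\infty\le n/\sqrt\beta$;
- $0.9|v|\le|Tv|\le1.1|v|$ whenever $v\cdot\mathbf 1_S=0$ and $v$ has at most $j$ non-zero coordinates outside $S$.

*Step 1: there are many good sets.* We combine a second moment bound, concentration and planting, following [21]. Give $S$ the weight $\prod_\mu f_\mu$, where $f_\mu=\exp(-\beta|\Xi^\mu\cdot\mathbf 1_S|/\sqrt k)$. Let $\mathcal Z$ be the total weight. Since $p=\mathbb Ef_\mu\ge c/\beta$, we can choose $C_1$ so that $P/(pk)\le\frac12\log K$.

For two sets sharing $d$ species, the covariance of their factors $f_\mu$ is at most $pd/k$. Indeed, $f_\mu$ is symmetric in its $k$ signs, and a non-empty Fourier set lies in a random $d$-subset with probability at most $d/k$. As $d$ is binomial with parameters $k$ and $1/K$,
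$$\mathbb E\mathcal Z^2/(\mathbb E\mathcal Z)^2\le\mathbb EK^{d/2}\le e^{k/\sqrt K}.$$
So $\mathbb P(\mathcal Z\ge\mathbb E\mathcal Z/2)\ge\frac14e^{-k/\sqrt K}$.

Changing one trait on one group moves $\log\mathcal Z$ by at most $2\beta/\sqrt k$. Hence $\log\mathcal Z$ is sub-Gaussian with variance parameter $\beta^2P$. Also $P/k\le\log K$. For any $\varepsilon>0$ and $\alpha$ small enough, it follows that $\mathcal Z\ge e^{-\varepsilon k}\mathbb E\mathcal Z$ outside an exponentially unlikely event.

Now tilt the law of $\Xi$ by the weight of a fixed $S$. The rows of $\Xi_S$ remain independent, with density at most $1/p$, and the other columns remain uniform. By the central limit theorem, $\Xi^\mu\cdot\mathbf 1_S$ has tilted second moment at most $Ck/\beta^2$. The inequalities of Bernstein and Hoeffding give the first condition of goodness, with failure probability $e^{-c_\beta k}$.

By exchangeability, the rows of $\Xi_S$ have covariance $1+O(1/k)$ on $\mathbf 1_S^\perp$. Since $k/P$ is small, $T$ distorts norms on that subspace by at most $0.01$. There are at most $e^{2c_0P}$ sets $I$ of $j$ other columns. For all of them, $T_I$ distorts norms by at most $0.01$, and its projection on the span of $T_S$ has norm at most $0.01$. These bounds fail with probability $e^{-c_\beta P}$, and they imply the second condition.

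The expected weight of the sets that are not good is therefore at most $e^{-c_\beta k}\mathbb E\mathcal Z$. Take $\varepsilon=c_\beta/2$. By Markov's inequality the good sets carry half of $\mathcal Z$, outside an exponentially unlikely event.

Weights are at most one and $\mathbb E\mathcal Z=K^kp^P\ge K^{k/2}$. So there are at least $K^{k/3}$ good sets. Each shares more than $0.9k$ species with at most $2^kK^{k/10}$ others. We can thus select $e^k$ good sets with $|\mathbf 1_S-\mathbf 1_{S'}|^2\ge k/5$ pairwise.

*Step 2: each good set is surrounded by a barrier.* Rescale states to total mass $k$. Write $x=\mathbf 1_S+v$, and let $\ell$ be the mass outside $S$. With $\theta=\kappa N/P\in(0,\frac12]$, $H$ is an increasing affine function of
$$\mathcal H(x)=\theta^{-1}|Tx|^2-|x|^2+k=\theta^{-1}|Tx|^2+2\ell-|v|^2 .$$

As in [22], split the coordinates outside $S$, in decreasing order, into blocks $v_1,v_2,\dots$ of size $j$. Then $\sum_{i\ge2}|v_i|\le\ell/\sqrt j$. On $S$ write $v=v_0-(\ell/k)\mathbf 1_S$ with $v_0\cdot\mathbf 1_S=0$. Goodness, applied to $v_0+v_1$ and to each later block, gives
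$$|Tx|\ge0.9|v|-3\ell/\sqrt j-|T\mathbf 1_S| .\tag{10}$$

Put $\rho=\sqrt j/30$. For large $\beta$ we have $|T\mathbf 1_S|\le\rho/20$. On the sphere $|v|=\rho$, either $\ell\ge\rho^2$, or (10) gives $|Tx|\ge3\rho/4$. In both cases $\mathcal H\ge\rho^2/8$.

*Step 3: the barrier encloses a lower state.* The convex hull of the columns of $\Xi$ contains every $w$ with $|w|_\infty\le1/2$ and $|w|^2\le\Lambda/4$. Inclusions of this type are known [23], and we give a short proof.

The product measure on signs with mean $w$ has a density with second moment at most $e^{|w|^2}$. By a fourth moment bound, it gives mass at least $c$ to every closed half-space containing $w$. By Cauchy–Schwarz, such a half-space has uniform measure at least $c\alpha^{1/4}$. The Vapnik–Chervonenkis inequality [14, §8.3] shows that, outside an exponentially unlikely event, the empirical measure of the columns is within $C\sqrt\alpha$ of the uniform measure on all half-spaces. So every closed half-space containing $w$ contains a column, which proves the inclusion.

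Take $w=-\Xi\mathbf 1_S/a$ with $a=C_2n/\sqrt\beta$ and $C_2$ large. We obtain $y\ge0$ of mass $a$ with $T(\mathbf 1_S+y)=0$. The state $x=k(\mathbf 1_S+y)/(k+a)$ has $Tx=0$ and $\ell\le a$. By (10), $|v|=O(\sqrt{n/\beta})$. For large $\beta$, therefore, $|v|<\rho$ and $\mathcal H(x)\le2a<\rho^2/8$.

The minimum of $\mathcal H$ on $\{|v|\le\rho\}$ is thus attained with $|v|<\rho$, and is a stable state. The states belonging to the selected sets are at Euclidean distance at least $\sqrt k/3$. In the original normalization, $\|x-x'\|\ge\frac13\sqrt{N/k}\ge1$. ∎

## 6. Concluding remarks

For the fully connected model with binary traits, and every positive $u\ne u^\star(\alpha)$, we have shown that the stable state is unique with probability tending to one if and only if $u>u^\star(\alpha)$. In that phase the convergence assumed in [4] holds from every positive initial condition, even one chosen with knowledge of the traits. For small $\alpha$ the number of stable states passes from one to exponentially many at the threshold.

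Several questions remain open. Outside the range of Theorem 3(ii), we have not shown that the probability in Theorem 2 tends to one, nor that the stable states are macroscopically separated. Theorem 1 takes $t\to\infty$ at fixed $N$ and gives no bound on relaxation times. The critical line itself is not treated, and neither are the diluted couplings of [4], for which asymmetry removes the Lyapunov function.
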